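\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Computing the Bergsma--Dassios sign covariance in nearly linear time, with or without ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sign covariance of \cite{BD14} gives a consistent rank test of independence. \cite{HH} computed it in $O(n^2)$ time for any sample of size $n$, and \cite{EL} reached $O(n\log n)$ for samples without ties. We show that $O(n\log n)$ time and $O(n)$ space suffice with arbitrary ties, and that this time is optimal for real data in the algebraic model. We also show that once the ranks are known, the statistic can be computed exactly in $o(n\log n)$ time on a word RAM, again with arbitrary ties.
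\end{abstract}

\section{Introduction}

Rank tests of independence use only the orderings of the two coordinates of a sample $(x_i,y_i)_{i=1}^n$. Kendall's $\tau$ detects monotone association, and the test of \cite{Hoeffding} detects every dependent law with a density. \cite{BD14} proposed a sign covariance $\tau^*$ based on quadruples of observations. Recently \cite{GH} and \cite{BD26} proved that $\tau^*=0$ characterizes independence for every bivariate law. The test is therefore consistent for counts and for rounded or censored measurements, where ties are unavoidable.

For $n\ge4$ the statistic is
\begin{equation}\label{eq:t}
t^*=\frac{(n-4)!}{n!}\,Q,\qquad
Q=\sum_{i,j,k,l\ \mathrm{distinct}}a(x_i,x_j,x_k,x_l)\,a(y_i,y_j,y_k,y_l),
\end{equation}
with
\[
a(z_1,z_2,z_3,z_4)=\operatorname{sign}\bigl(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|\bigr).
\]
\cite{Weihs} evaluated it in $O(n^2\log n)$ time, and \cite{HH} in $O(n^2)$ time and space. Both allow ties. The $O(n\log n)$ algorithms of \cite{EL} and \cite{EZ} take a permutation as input, so they exclude ties. For tied data the statistical literature has, as far as we know, stayed with the quadratic methods \citep[see][]{Shi}. A subquadratic bound can be extracted from work on phylogenetic trees, by viewing each margin as a path carrying the observations, as \cite{GH} do. The quartet algorithm of \cite{B13} then takes $O(gn\log n)$ time if at most $g$ observations share a value. That of \cite{DG} takes $O(n^{1.48})$ time in general. Its exponent falls with faster matrix multiplication, but stays well above one.

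We improve the bounds both with and without ties. As in the earlier papers, an operation on integers of $O(\log n)$ bits has unit cost. More precisely, we use a word RAM with arithmetic, shifts and bitwise operations, and measure space in words. Logarithms are to base two unless another base is shown.

\begin{theorem}\label{thm}
Allow arbitrary ties in both coordinates.
\begin{enumerate}
\item[(i)] The statistic $t^*$ can be computed exactly in $O(n\log n)$ time and $O(n)$ space, accessing the data only through comparisons. Every algebraic computation tree that computes $t^*$ for all real samples has depth $\Omega(n\log n)$.
\item[(ii)] Given the ranks, $t^*$ can be computed exactly in $O(n)$ space and in time
\[
O\!\left(\frac{n\log n}{(\log\log n)^{\kappa}}\right),\qquad \kappa=10^{-5}.
\]
\end{enumerate}
Both algorithms are deterministic, and the bounds hold in the worst case.
\end{theorem}

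Integers that fit in a word can be sorted deterministically in $O(n\log\log n)$ time and linear space \citep{Han}. For such data, part (ii) holds even if the ranks are not supplied.

\section{The algorithms}

Replace $x_i$ by its rank $r_i$ among the distinct $x$ values, and $y_i$ by its rank $s_i\in\{1,\ldots,k\}$ among the $k$ distinct $y$ values. By a quadruple we mean an unordered set of four observations with distinct indices.

\begin{definition}
A quadruple is \textbf{$x$-separated} if its second and third smallest $x$ values, counted with multiplicity, differ. Its \textbf{$x$-split} is then the unordered partition into the lower pair and the upper pair. The same terms are used for $y$.
\end{definition}

\begin{definition}
A quadruple that is separated in both coordinates is \textbf{concordant} if its two splits agree, and \textbf{discordant} otherwise.
\end{definition}

Let $N_c$ and $N_d$ count the two kinds. Lemma 1 of \cite{Weihs} says that
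\begin{equation}\label{eq:Q}
Q=16N_c-8N_d .
\end{equation}
We recall the reason. Take four numbers $z_{(1)}\le\dots\le z_{(4)}$, and for each of their three pairings add the two distances within pairs. The pairing of the lower two and the upper two gives a sum that is smaller than each of the other two sums by $2(z_{(3)}-z_{(2)})$. So $a$ is $1$ if the split is $13|24$, is $-1$ if the split is $12|34$, and is $0$ in all other cases. Over the $24$ orderings of a quadruple, each ordered pair of distinct pairings appears four times as $(12|34,\,13|24)$. A concordant quadruple thus contributes $4\cdot4$, a discordant one $-2\cdot4$, and any other quadruple $0$.

We begin with the elementary algorithm, and then speed up its one costly step.

\subsection{The algorithm for real data}\label{sec:real}

We sweep over the $x$ values, recolouring the observations, and keep a summary of the colours along the $y$ axis. Recolouring of this kind underlies the quartet algorithm of \cite{B04}. The alternating sum over cuts and gaps that we use is due to \citet[Lemma 1]{GH} and \citet[Lemma 5]{BD26}, who applied it to prove positivity. What we add is that each term of the sum, ties included, can be read from a product of matrices of constant size.

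For each $x$ rank $r$ define two colourings.
\begin{itemize}
\item In \emph{cut $r$}, observation $i$ is red if $r_i\le r$ and blue if $r_i>r$.
\item In \emph{gap $r$}, it is red if $r_i<r$, blue if $r_i>r$, and uncoloured if $r_i=r$.
\end{itemize}
Call a quadruple \emph{balanced} if it has two red and two blue members. The score $F$ of a colouring is a sum over its balanced $y$-separated quadruples. Such a quadruple contributes $16$ if its lower pair in $y$ has a single colour, and $-8$ otherwise.

\begin{lemma}\label{lem:cut}
$Q=\sum_r\bigl(F(\text{cut }r)-F(\text{gap }r)\bigr)$.
\end{lemma}

\begin{proof}
In these colourings every red $x$ value is smaller than every blue one. A balanced quadruple is therefore $x$-separated, and its $x$-split is its partition by colour. So it contributes to $F$ exactly what it contributes to \eqref{eq:Q}. An $x$-separated quadruple with middle $x$ ranks $p<q$ is balanced in cut $r$ exactly when $p\le r<q$, and in gap $r$ exactly when $p<r<q$. Its net multiplicity is $(q-p)-(q-p-1)=1$.
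\end{proof}

Let $\mathcal P$ be the ring of integer polynomials in $\alpha,\beta,\gamma,\delta$, in which a monomial is set to zero if its total degree in $\alpha,\beta$ exceeds two or its total degree in $\gamma,\delta$ exceeds two. There remain $36$ monomials. Let $\mathcal R$ be the ring of upper triangular $2\times2$ matrices over $\mathcal P$, so that an element of $\mathcal R$ consists of $108$ integers. For $M\in\mathcal R$ with upper right entry $M_{12}$, put
\[
\lambda(M)=16[\alpha^2\delta^2]M_{12}+16[\beta^2\gamma^2]M_{12}-8[\alpha\beta\gamma\delta]M_{12},
\]
where square brackets extract a coefficient. Given a colouring, let $u_s$ and $v_s$ be the numbers of red and blue observations of $y$ rank $s$, and set
\begin{gather*}
L_s=(1+\alpha)^{u_s}(1+\beta)^{v_s},\qquad H_s=(1+\gamma)^{u_s}(1+\delta)^{v_s},\\
M_s=\begin{pmatrix}L_s&L_s-1\\0&H_s\end{pmatrix}.
\end{gather*}
The binomial theorem gives $M_s$ from $u_s$ and $v_s$ in $O(1)$ time.

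\begin{lemma}\label{lem:prod}
For every colouring, $F=\lambda(M_1M_2\cdots M_k)$.
\end{lemma}

\begin{proof}
The upper right entry of the product is
\[
\sum_{s=1}^k L_1\cdots L_{s-1}\,(L_s-1)\,H_{s+1}\cdots H_k .
\]
The term with index $s$ enumerates the pairs $(A,A')$ of sets of coloured observations in which $A$ is nonempty with largest $y$ rank $s$, and all $y$ ranks in $A'$ exceed $s$. Here $\alpha,\beta$ mark the red and blue members of $A$, and $\gamma,\delta$ those of $A'$. Hence each $y$-separated quadruple of coloured observations appears exactly once with $|A|=|A'|=2$, and $A$ is its lower pair. No other quadruple appears with these sizes. The balanced ones whose lower pair has one colour are marked $\alpha^2\delta^2$ or $\beta^2\gamma^2$. The other balanced ones are marked $\alpha\beta\gamma\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Find the ranks by sorting, and colour all observations blue. Then, for each $x$ rank $r$ in increasing order, do the following to a running total that starts at zero.
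\begin{enumerate}
\item Uncolour the observations with $r_i=r$, one at a time. The colouring is now gap $r$. Subtract $\lambda(M_1\cdots M_k)$.
\item Colour the same observations red, one at a time. The colouring is now cut $r$. Add $\lambda(M_1\cdots M_k)$.
\end{enumerate}
By Lemmas \ref{lem:cut} and \ref{lem:prod} the final total is $Q$. There are $2n$ changes of colour, and each changes one factor $M_s$. Store the factors in order at the leaves of a balanced binary tree, and store at each inner node the product of its two children. The tree takes $O(k)$ space and construction time. A change requires $O(\log 2k)$ multiplications in $\mathcal R$. Each stored coefficient counts choices of at most four observations, so it is at most $n^4$, and a multiplication takes $O(1)$ time. This proves the upper bound.

For the lower bound, take real numbers $z_1,\ldots,z_{n-2}$. Let the $x_i$ be these numbers together with $\min z_i-1$ and $\max z_i+1$, and let $y_i=x_i$. Building this sample takes $O(n)$ operations. Every separated quadruple is concordant, so $t^*=\frac23N_c/\binom n4$. If the $z_i$ are distinct then $t^*=2/3$. If two of them are equal, they form an unseparated quadruple with the two added points, and $t^*<2/3$. An algebraic computation tree that decides whether $m$ real numbers are distinct has depth $\Omega(m\log m)$ \citep{BenOr}, and the claim follows.
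\end{proof}

\subsection{The algorithm for ranked data}\label{sec:rank}

Given the ranks, all changes made by the sweep can be listed in advance in $O(n)$ time. It is convenient to start with every factor equal to the identity, and to install the initial factors by $k$ extra changes. We obtain $N\le3n$ \emph{updates}, each naming a factor and its new value, and signs $\varepsilon_t\in\{-1,0,1\}$, such that
\begin{equation}\label{eq:offline}
Q=\sum_{t=1}^N\varepsilon_t\,\lambda(\Pi_t),
\end{equation}
where $\Pi_t$ is the product of the factors just after update $t$.

We replace the binary tree by a wider one, and handle many updates together by table lookup. Packing many items into a word is also the basis of the $O(n\sqrt{\log n})$ algorithm of \cite{CP} for counting inversions. Here, however, a single update can already fill a word. We therefore split each update into residues modulo small primes, and regroup the residues by prime.

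We may assume that $n$ exceeds any fixed constant. Put $\ell=\log n$ and $f=108\lceil2\log\ell\rceil$. Let $B=5^d$ be the largest power of five with $Bf\le\ell/10$. Then
\[
B=\Theta(\ell/\log\ell),\qquad d=\Theta(\log\ell).
\]
An \emph{array} is a list of $B$ words, each holding $B$ fields of $f$ bits. To \emph{transpose} it is to move field $j$ of word $i$ to field $i$ of word $j$, for all $i,j$. The next lemma is proved in Section \ref{sec:tr}.

\begin{lemma}\label{lem:tr}
After preprocessing in $o(n)$ time and space, any $K$ arrays can be transposed in time $O((K+d^4)Bd^{1-\kappa})$ and space $O((K+d^4)B)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
There are $\Theta(\ell^2/\log\ell)$ primes between $\ell$ and $\ell^2$, and any $\lceil(4\ell+2)/\log\ell\rceil=O(B)$ of them have product at least $4n^4$. Since $|Q|\le n^4$, the Chinese remainder theorem recovers $Q$, in time polynomial in $\ell$, from its residues modulo $O(1)$ groups of $B$ such primes. It suffices to treat one group $p_1,\ldots,p_B$.

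The \emph{record} of $M\in\mathcal R$ is the word whose field $j$ holds the $108$ coefficients of $M$ modulo $p_j$. Forming the records of all updates takes $O(nB)$ time. Given the records of all the $\Pi_t$, evaluating \eqref{eq:offline} modulo every $p_j$ also takes $O(nB)$ time. Both costs are within the required bound, so it remains to find the records of the $\Pi_t$.

Place the factors in order at the first $k$ leaves of a complete $B$-ary tree of height $O(\ell/d)$. The other leaves hold the identity, and nodes that have only such leaves below them are never stored. The value of a node is the ordered product of its leaves. We process the heights in increasing order. At height $h$ we hold, for each $t$, the record of the value just after update $t$ of the ancestor at height $h$ of the updated leaf. For $h=0$ these are the records of the updates, and at the root they are the records of the $\Pi_t$.

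To pass from $h$ to $h+1$, group the updates by their ancestor at height $h+1$, keeping each group in time order. A stable counting sort does this in $O(n)$ time. Within the group of a node, each update names one child and carries that child's new record. Cut each group into chunks of $B$ updates, filling the last chunk by repeating its last update. There are at most $N/B+\lceil k/B\rceil=O(n/B)$ chunks. For each chunk prepare
\begin{enumerate}
\item an array holding the records of the $B$ children just before the chunk;
\item an array holding the $B$ new records, in time order;
\item one word holding the indices of the $B$ updated children, in time order.
\end{enumerate}
For the first item, scan the group while keeping the current records of the children, initially identities, and copy them at the start of each chunk. The preparation takes $O(B)$ time per chunk.

Now transpose the two arrays of every chunk. Word $j$ of the first then holds all the initial values modulo $p_j$, and word $j$ of the second holds all the new values modulo $p_j$. Reduction modulo $p_j$ respects multiplication in $\mathcal R$. Hence these two words, the word of indices and $j$ determine the $B$ successive values of the node modulo $p_j$, and these values fit in one word. The determining data have at most $3\ell/10+\lceil\log B\rceil\le\ell/2$ bits. So all answers can be tabulated beforehand in time $\sqrt n\,\ell^{O(1)}=o(n)$. One lookup for each $j$ produces an array for the chunk. Its transpose consists of the $B$ records wanted at height $h+1$.

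Each height thus takes $O(n)$ time, plus three transpositions of $O(n/B)$ arrays. By Lemma \ref{lem:tr}, all heights together take time
\[
O\bigl((\ell/d)\,n\,d^{1-\kappa}\bigr)=O\bigl(n\ell/(\log\ell)^\kappa\bigr).
\]
Only two consecutive heights are stored at once, so the space is $O(n)$.
\end{proof}

\subsection{The algorithm for transposing arrays}\label{sec:tr}

The usual recursive transposition takes $\Theta(Bd)$ time per array, which would cancel the saving above. The idea that beats it comes from the integer multiplication algorithm of \cite{OpenAI}. One routes many arrays together through an exclusive-or network built from intersecting triples, and pays for each change of addresses by the rank of a matrix. \cite{LLL} use such networks for sorting in external memory. We claim no credit for this idea. We give a small version suited to the word RAM, with a full proof. In this section ``rank'' always means matrix rank.

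\paragraph{Shears.}
Index both words and fields by $\mathbb F_5^d$, and write $X(\xi,\eta)$ for field $\eta$ of word $\xi$ of an array $X$. Addition of arrays means bitwise exclusive-or. For a $d\times d$ matrix $M$ over $\mathbb F_5$, define the \emph{shear}
\[
(S_MX)(\xi,\eta)=X(\xi+M\eta,\eta).
\]
Shears respect addition of arrays, and $S_MS_{M'}=S_{M+M'}$. We call the following operations \emph{cheap}: copying an array, adding two arrays, and applying
\[
(TX)(\xi,\eta)=X(\xi,\eta-\xi)\quad\text{or}\quad
(\Phi_{U,V}X)(\xi,\eta)=X(U\xi,V^{-1}\eta),
\]
where $U$ and $V$ are invertible. The last two only permute whole words and rearrange fields inside words. With tables indexed by $\xi$ and the contents of a word, each cheap operation takes $O(B)$ time. We shall use only $O(\log d)$ pairs $(U,V)$, all determined by $d$. The tables can therefore be built in time $n^{1/10}\ell^{O(1)}$.

Substitution gives
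\begin{equation}\label{eq:conj}
\Phi_{U,V}^{-1}S_M\Phi_{U,V}=S_{UMV}
\end{equation}
and $(S_ITS_IX)(\xi,\eta)=X(\eta,-\xi)$. Thus $\Phi_{-I,I}S_ITS_I$ is the transposition, and it suffices to apply $S_I$ quickly. Let $E_\rho$ be the diagonal matrix with $\rho$ ones followed by zeros. By \eqref{eq:conj}, any shear of rank $\rho$ reduces to $S_{E_\rho}$ and two cheap operations. The shear $S_{E_1}$ takes $O(B)$ time, because each output word is assembled with masks from five input words, one for each value of $\eta_1$.

\paragraph{A network for $48$ coordinates.}
For the moment, let all matrices be $48\times48$. A shear of rank $\rho$ is a composition of $\rho$ shears of rank one, so we charge $\rho$ \emph{units} for it. Applying $S_I$ directly costs $48$ units per array.

\begin{lemma}\label{lem:net}
Let $W=132160$. A fixed sequence of shears and cheap operations applies $S_I$ to each of $W$ arrays at a total cost of $48W-352$ units. It does not use $T$.
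\end{lemma}

\begin{proof}
Let $i$ and $j$ range over the $560$ subsets of size three of $\{1,\ldots,16\}$. Write $i\sim j$ if $|i\cap j|=1$. There are $560\cdot3\binom{13}{2}=131040$ ordered pairs with $i\sim j$. Name the arrays $X_i$, $Y_i$, and $Z_{ij}$ for $i\sim j$. Their number is $1120+131040=W$.

Let $\chi_i\in\mathbb F_5^{16}$ be the indicator vector of $i$, let $\mathbf 1\in\mathbb F_5^{16}$ be the vector of ones, and put
\[
P_i=3\chi_i(\chi_i-2\cdot\mathbf 1)^{\mathsf T},
\]
padded with zeros to size $48\times48$. In $\mathbb F_5$ we have $(\chi_i-2\cdot\mathbf 1)^{\mathsf T}\chi_j=|i\cap j|-1$. Hence $P_i$ is an idempotent of rank one, and $P_iP_j=P_jP_i=0$ when $i\sim j$. With $J=E_{16}$, it follows that $J-P_i$ has rank $15$, and $J-P_i-P_j$ has rank $14$ when $i\sim j$.

A \emph{round} consists of the following steps, each done for all indices before the next begins. The $C_e$, for $1\le e\le16$, are temporary arrays.
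\begin{enumerate}
\item $Y_i\leftarrow Y_i+\sum_{j\sim i}Z_{ij}$.
\item $Z_{ij}\leftarrow S_{P_j}Z_{ij}+X_j$.
\item $X_j\leftarrow S_{J-P_j}X_j$.
\item $C_e\leftarrow S_{-J}\bigl(\sum_{j\ni e}X_j\bigr)$.
\item $Y_i\leftarrow Y_i+\sum_{e\in i}C_e$.
\item $Z_{ij}\leftarrow S_{J-P_i-P_j}Z_{ij}$.
\item $Y_i\leftarrow S_{J-P_i}Y_i+\sum_{j\sim i}Z_{ij}$.
\item $Z_{ij}\leftarrow S_{P_i}Z_{ij}+X_j$.
\end{enumerate}
A round costs $15$ units for each $X_i$ and each $Y_i$, $1+14+1=16$ units for each $Z_{ij}$, and $16^2=256$ units in step 4.

Mark the contents at the start of the round by a superscript $0$. Step 5 adds $S_{-P_j}X_j^0$ to $Y_i$ exactly $|i\cap j|$ times, and this number is odd only for $j=i$ and $j\sim i$. So after step 6,
\begin{align*}
Y_i&=Y_i^0+S_{-P_i}X_i^0+\sum_{j\sim i}\bigl(Z_{ij}^0+S_{-P_j}X_j^0\bigr),\\
Z_{ij}&=S_{J-P_i}\bigl(Z_{ij}^0+S_{-P_j}X_j^0\bigr).
\end{align*}
Step 7 cancels the sum over $j\sim i$, and step 8 cancels the term of $Z_{ij}$ that involves $X_j^0$. The round ends with
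\begin{equation}\label{eq:round}
X_i=S_{J-P_i}X_i^0,\qquad Y_i=S_{J-P_i}(Y_i^0+S_{-P_i}X_i^0),\qquad Z_{ij}=S_JZ_{ij}^0 .
\end{equation}

In \eqref{eq:round}, each pair $(X_i,Y_i)$ and each $Z_{ij}$ is transformed independently of the rest. We may therefore give each its own $\Phi_{U,V}$, applied before the round and undone after it. Put $E=E_1$. Let $D$ be any diagonal $0$--$1$ matrix of rank $15$ with $DE=0$, and let $\sigma=\pm1$. The idempotents $J-P_i$ and $P_i$ annihilate each other, so one change of basis takes them to $D$ and $E$. After negating the first row of $U$ if necessary, we get invertible $U,V$ with $U(J-P_i)V=D$ and $U(-P_i)V=\sigma E$. Likewise $J$ can be taken to any matrix $D'$ of rank $16$. By \eqref{eq:conj}, a round can thus perform, at the same cost,
\begin{equation}\label{eq:round2}
(X_i,Y_i)\leftarrow\bigl(S_DX_i,\ S_D(Y_i+S_{\sigma E}X_i)\bigr),\qquad Z_{ij}\leftarrow S_{D'}Z_{ij}.
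\end{equation}

Perform three rounds of the form \eqref{eq:round2}, with $\sigma=1,-1,1$, exchanging the roles of $X_i$ and $Y_i$ in the second. Take for $D'$ the projections on coordinates $1$--$16$, $17$--$32$ and $33$--$48$ in turn. This applies $S_I$ to every $Z_{ij}$. Take for $D$ the projections on coordinates $2$--$16$, $17$--$31$ and $32$--$46$ in turn, and let $G$ be their sum. Apart from the common factors $S_D$, which commute with all shears, a pair evolves as
\[
(X,Y)\to(X,\,Y+S_EX)\to(S_{-E}Y,\,Y+S_EX)\to(S_{-E}Y,\,S_EX).
\]
So the three rounds send $(X,Y)$ to $(S_{G-E}Y,\,S_{G+E}X)$.

To correct the sign, let $\Psi=\Phi_{I-2E,I}$. This is an involution, and $\Psi S_{G-E}\Psi=S_{G+E}$ by \eqref{eq:conj}. Apply $\Psi$ to each $Y_i$ before the three rounds and to each $X_i$ after them, and then exchange $X_i$ with $Y_i$. Both arrays have now undergone $S_{G+E}$, and the shear $S_{I-G-E}$ of rank two completes $S_I$. The total cost is
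\[
1120\,(45+2)+131040\cdot48+3\cdot256=48W-352.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tr}]
Put $A=48W-352$. For $48^q\le d$, let $c_q$ be the time taken by the following recursion to apply $S_{E_{48^q}}$ to $W^q$ arrays. We have seen that $c_0=O(B)$.

For $q\ge1$, divide the arrays into $W$ bundles of $W^{q-1}$ arrays. Run the sequence of Lemma \ref{lem:net} on the bundles, with every operation acting array by array. Write $b=48^{q-1}$. Replace each shear matrix $M$ by the $d\times d$ matrix $(M\otimes I_b)\oplus0$, and each matrix $U$ or $V$ of a cheap operation by $(U\otimes I_b)\oplus I$ or $(V\otimes I_b)\oplus I$. These replacements preserve sums of shear matrices and the products $UMV$. So the proof of Lemma \ref{lem:net} still applies, and the result is $S_{E_{48^q}}$ on every array.

Each unit is now a shear of rank $48^{q-1}$ on one bundle. By \eqref{eq:conj}, it takes one recursive call and two cheap operations on that bundle. Therefore
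\[
c_q\le A\,c_{q-1}+O(W^qB),
\]
and $c_q=O(A^qB)$ because $A>W$. The time per array is $O((A/W)^qB)=O((48^q)^\theta B)$, where
\[
\theta=\log_{48}\frac AW\le1-\frac{352}{48W\ln48}<1-10^{-5}.
\]
The working space decreases geometrically down the recursion, so it is $O(W^qB)$.

Finally, write $d$ in base $48$. This expresses the $d\times d$ identity as a sum of coordinate projections, at most $47$ of each rank $48^q\le d$. Applying their shears in turn gives $S_I$ in time $O(d^\theta B)$ per array, provided that the number of arrays is a multiple of $W^{\lfloor\log_{48}d\rfloor}$. Since $W<48^4$, adding at most $d^4$ zero arrays ensures this. Each value of $q$ involves $O(1)$ pairs $(U,V)$, as we assumed when building the tables. Two applications of $S_I$ and two cheap operations complete the transposition.
\end{proof}

\section{Conclusion}

The sign covariance of an arbitrary sample can be found in $O(n\log n)$ time and linear space with one sweep and one binary tree. For real data this time is optimal in the algebraic model. For ranked data on a word RAM it is not, with or without ties. The second algorithm is of theoretical interest only, since its constants are enormous and we have not tried to optimize $\kappa$. Any faster transposition would improve it directly, down to $O(n\log n/\log\log n)$ at best. We do not know whether $t^*$ can be computed from ranks in $O(n\sqrt{\log n})$ time, as Kendall's $\tau$ can.

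\end{document}
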